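# Authenticated partial correction over AV-MACs: capacity can depend on the block lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether good partially correcting codes for an arbitrarily varying multiple-access channel (AV-MAC) can always be extended to all large block lengths without loss of rate. We consider deterministic codes, average error, and a receiver that must correct $u$ of $t$ users. We first show that extension costs at most a factor $t-u+1$ in rate. We then show that some loss can be unavoidable. For all $1\le u<t$ we construct a finite memoryless AV-MAC on which an interval of symmetric rates is achievable along one infinite set of block lengths, but not along another. Its optimistic and pessimistic capacity regions therefore differ. The channel forces the length of every good code to be close to the order of a finite quotient of $\mathrm{SL}_4(\mathbb F_4[y])$.

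**Index Terms:** arbitrarily varying multiple-access channel, partial correction, optimistic capacity, property (T)

## I. Introduction

In an arbitrarily varying multiple-access channel (AV-MAC), several users send to one receiver while an adversary selects the channel state at each time. Partial correction asks the receiver to recover every message when the adversary is idle. Otherwise, it must recover at least $u$ of the $t$ messages and discard the rest. The receiver chooses which messages to keep. This problem was introduced by Beemer et al. [1] and developed for $t$ users by Koepke et al. [2].

As observed in [2], the receiver's freedom obstructs concatenation, since different users may be discarded in different blocks. That work adds outer erasure codes to a zero-error inner code and obtains positive, but smaller, rates. This suggests a basic question. Suppose a rate tuple is achievable with vanishing error along *some* infinite set of block lengths. Is it achievable, by any method, along *all* block lengths?

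The two notions of achievability are called optimistic and pessimistic [3], [4]. They are easily separated by a channel whose law changes with time. For a fixed memoryless law, concatenation is the usual reason that they agree. We know of no earlier separation for a finite memoryless channel, with or without an adversary.

Here we show that partial correction separates them, even with two users and a receiver that sees the state. In our channel, the ways of interleaving a user's bits must approximately satisfy the relations of a group, and must also form expander graphs. This is possible only at certain block lengths. The group-theoretic step builds on the work of Kun and Thom [5] on almost automorphisms. The main new task is to make a fixed channel impose this structure on every good code.

Section II gives definitions and the results we use. Section III bounds the loss in block length extension and states the main theorem. Section IV gives a necessary condition on the size of a set carrying the required permutations. Section V constructs and analyzes the channel, and Section VI concludes.

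## II. Preliminaries

Let $[n]=\{1,\dots,n\}$. Logarithms and entropies are binary. A $t$-user AV-MAC is a channel $W_{Y|X_1\cdots X_tS}$ with finite alphabets, used memorylessly, with a no-adversary state $s_0$. The state sequence $\mathbf s=(s(1),\dots,s(n))$ is unconstrained. It may depend on the code but not on the messages, which are independent and uniform.

**Definition II.1** ([1], [2]). Let $u=\lceil\gamma t\rceil$. A code consists of deterministic encoders $[M_j]\to\mathcal X_j^n$ and a decoder with values in $\prod_j([M_j]\cup\{0\})$. Under $s_0^n$, decoding succeeds if all messages are correct. Under any other $\mathbf s$, it succeeds if at least $u$ outputs are nonzero and every nonzero output is correct. The *error* of the code is the maximum over $\mathbf s$ of the failure probability, averaged over messages.

**Definition II.2.** Let $\mathcal N\subseteq\mathbb N$ be infinite. A tuple of positive rates is *achievable along $\mathcal N$* if there are codes of lengths $n\in\mathcal N$ with $M_j\ge2^{nR_j}$ and error tending to zero. The *pessimistic region* $\underline{\mathscr C}_\gamma$ is the closure of the set of tuples achievable along $\mathbb N$. The *optimistic region* $\overline{\mathscr C}_\gamma$ is the closure of the set of tuples achievable along some $\mathcal N$.

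A group $\Gamma$ with finite generating set $A$ has *property (T)* [6] if there is $\theta<1$ such that, in every unitary representation, the operator
$$
\mathsf M=\frac1{4|A|}\sum_{a\in A}(2+a+a^{-1})
$$
has spectrum in $[0,\theta]\cup\{1\}$. Applying this to indicator functions, as in Margulis's construction of expanders, gives $c\in(0,1]$ such that every transitive action on a finite set $\Omega$ satisfies
$$
\sum_{a\in A}|aS\,\triangle\,S|\ge c|S|\qquad\text{for } S\subseteq\Omega,\ |S|\le\tfrac34|\Omega|. \tag{1}
$$
We write $\mathcal O(\Gamma)$ for the set of orders of finite quotients of $\Gamma$.

Let $\Gamma_0=\mathrm{SL}_4(\mathbb F_4[y])$. This group is finitely presented [7]. It has property (T), being a lattice in $\mathrm{SL}_4(\mathbb F_4((1/y)))$ [6]. Each of its finite-index subgroups contains the kernel of reduction modulo some nonzero polynomial [8].

**Lemma II.3.** *The set $\mathcal O(\Gamma_0)$ contains $240975\cdot2^{30m-18}$ for all $m\ge1$. Each of its elements lies in an interval $(\frac23 2^k,2^k]$ with $k$ an integer.*

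*Proof.* Reduction modulo a nonzero polynomial $f$ maps $\Gamma_0$ onto $\mathrm{SL}_4(\mathbb F_4[y]/f)$, because the latter is generated by elementary matrices. Taking $f=y^m$ gives the stated orders.

Every finite quotient $Q$ of $\Gamma_0$ is a quotient of some $\mathrm{SL}_4(\mathbb F_4[y]/f)$. This group has a normal $2$-subgroup with quotient $\prod_P\mathrm{SL}_4(\mathbb F_4[y]/P)$, where $P$ runs over the distinct monic irreducible factors of $f$. The factors in this product are simple, since $\mathrm{SL}_4$ has trivial center over fields of characteristic two. With $|P|=4^{\deg P}$, their orders are $|P|^{15}\prod_{j=2}^4(1-|P|^{-j})$.

By the Jordan–Hölder theorem, $|Q|$ is a power of two times $\prod_P\prod_{j=2}^4(1-|P|^{-j})$, taken over some set of distinct $P$. The Euler product over all $P$ is $\prod_{j=2}^4(1-4^{1-j})=2835/4096>2/3$. ∎

We also use Marton's inequality [9]. If $X\in\mathbb F_2^N$ has entropy $N-D$, then $X$ can be coupled with a uniform vector at expected Hamming distance at most $\sqrt{ND}$.

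## III. Block Length Extension

We begin with what holds for every channel. The scheme is that of [2, Section IV], with outer codes that correct errors as well as erasures. This removes the need for a zero-error inner code.

**Theorem III.1.** *For every $t$-user AV-MAC and $1\le u\le t$,*
$$
\underline{\mathscr C}_\gamma\subseteq\overline{\mathscr C}_\gamma\subseteq(t-u+1)\,\underline{\mathscr C}_\gamma .
$$

*Proof.* The first inclusion is immediate. Put $k=t-u+1$, let $(R_j)$ be achievable along $\mathcal N$, and fix $0<\eta<1/(3k)$. For total length $n'$, choose $n\in\mathcal N$ with $n\to\infty$ and $n=o(n')$. Use $r=\lfloor n'/n\rfloor$ blocks of the length-$n$ code and ignore the remaining times. We may assume that the inner decoder never outputs more than $k-1$ zeros.

For user $j$, take a maximal code in $\mathbb Z_{M_j}^r$ that is invariant under adding $(1,\dots,1)$ and has minimum distance greater than $D=(1-1/k+2\eta)r$. Balls of radius $D$ about its words cover the space. It therefore has at least $2^{-r}M_j^{(1/k-2\eta)r}$ words, giving overall rate at least $(1/k-2\eta)R_j-o(1)$.

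By invariance, the inner messages in each block are independent and uniform. Markov's inequality shows that at most $\eta r$ blocks fail, with probability $1-o(1)$ uniformly in $\mathbf s$.

At least $u$ users receive at most $(1-1/k)r$ zeros, since there are at most $(k-1)r$ zeros in all [2, Lemma IV.2]. Decode every such user by minimum distance on its nonzero positions, and discard the others. The punctured codes have distance greater than $2\eta r$, so these estimates are correct. When the adversary is idle, zeros occur only in failed blocks, and never occur if $k=1$. Thus no user is discarded in that case. Finally, let $\eta\to0$. ∎

In particular, the two regions agree for total correction, $u=t$. Our main theorem shows that this fails for every other $u\ge1$. Set
$$
\mathcal N_+=\{240975\cdot2^{30m-18}:m\ge1\},\qquad \mathcal N_-=\{5\cdot2^m:m\ge1\}.
$$

**Theorem III.2.** *For all $1\le u<t$, there are a finite $t$-user AV-MAC, whose output includes the state, and numbers $0<R_-<R_+$ such that:*

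1. *for $0<R<R_+$, the tuple $(R,\dots,R)$ is achievable along $\mathcal N_+$;*
2. *for $R>R_-$, it is not achievable along any infinite subset of $\mathcal N_-$.*

*Consequently, $\underline{\mathscr C}_\gamma\ne\overline{\mathscr C}_\gamma$.*

The next two sections prove this theorem.

## IV. A Necessary Condition on the Block Length

The permutations below will act on the time indices of a code. Asymptotic notation refers to a sequence of values $n\to\infty$, and estimates involving subsets are uniform over those subsets.

Call a finite family $(\alpha_a)_{a\in A}$ of permutations of $[n]$ *expanding* if, for a fixed $c>0$,
$$
\partial S:=\sum_a|\alpha_aS\,\triangle\,S|\ge c|S|-o(n)\qquad\text{for }|S|\le n/2 .
$$
We first record a standard consequence of expansion.

**Lemma IV.1.** *Let $(\alpha_a)$ be expanding, and let $\mu_x$, $x\in[n]$, be distributions on a finite set that may depend on $n$. If $\mathbb E_x\|\mu_{\alpha_ax}-\mu_x\|_1=o(1)$ for all $a$, then $\mathbb E_{x,y}\|\mu_x-\mu_y\|_1=o(1)$. Here $x,y$ are independent and uniform.*

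*Proof.* Let $B$ be a largest set with $|B|\le n/2$ and $\partial B\le c|B|/2$. Expansion gives $|B|=o(n)$. Put $V=[n]\setminus B$, and let $\partial'S$ count the edges $(x,\alpha_ax)$ between $S\subseteq V$ and $V\setminus S$.

Suppose $0<|S|\le|V|/2$. If $|S\cup B|\le n/2$, maximality gives $\partial'S\ge\partial(S\cup B)-\partial B\ge c|S|/2$. Otherwise $|S|\ge n/2-o(n)$, and $\partial'S\ge\partial S-\partial B\ge c|S|/2$ for large $n$. Hence
$$
\partial'S\ge \frac{c}{2n}|S||V\setminus S|\qquad\text{for all }S\subseteq V.
$$
Apply this to $\{x\in V:\mu_x(\omega)>\tau\}$, integrate over $\tau$, and sum over $\omega$. This bounds the contribution of pairs in $V$ by $o(1)$. Pairs meeting $B$ also contribute $o(1)$. ∎

Steps 1–3 of the next proof follow Kun and Thom [5, Theorem 3.4 and Lemmas 4.1–4.2]; see also [10] for related work on centralizers. We give the argument in full because our permutations need not act almost freely, as theirs do.

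**Lemma IV.2.** *Let $\Gamma$ be a finitely presented group with property (T), with generators $A$. Let $(\alpha_a)$ and $(\beta_a)$ be expanding families on $[n]$. Suppose that each defining relator of $\Gamma$, evaluated in either family, moves $o(n)$ points, and so does each commutator $[\alpha_a,\beta_b]$. Then $\Gamma$ has finite quotients of order $(1+o(1))n$.*

*Proof.* Let $d$ be normalized Hamming distance on permutations, and put $\operatorname{def}(\sigma)=\max_a d(\sigma\alpha_a,\alpha_a\sigma)$. This quantity is subadditive under products and invariant under inversion.

*Step 1: a distance gap.* The fixed set $S$ of $\sigma$ satisfies $\partial S\le2|A|\operatorname{def}(\sigma)n$. By expansion, two permutations of defect $o(1)$ are at distance either $o(1)$ or $1-o(1)$.

*Step 2: reducing the defect.* We claim that every $\sigma$ with $\operatorname{def}(\sigma)\le(1-\theta)/50$ is, for large $n$, within distance $1/10$ of a permutation of defect $o(1)$, uniformly in $\sigma$. By choosing a worst $\sigma$ for each $n$, it suffices to prove this along a subsequence of any given sequence of $\sigma$'s.

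The free group on $A$ acts diagonally on $[n]^2$ through $\alpha$. Let $f\in\ell^2([n]^2)$ be the indicator of the graph of $\sigma$. Pass to a subsequence on which $\langle gf,f\rangle/n$ converges for every word $g$. The limit is positive definite. It equals one on words trivial in $\Gamma$, since each such word moves $o(n)$ points. Thus it equals $\langle g\zeta,\zeta\rangle$ for a unit vector $\zeta$ in a unitary representation of $\Gamma$.

We have $\|af-f\|^2\le2n\operatorname{def}(\sigma)$. The component $\zeta^\perp$ orthogonal to the invariant vectors therefore satisfies
$$
(1-\theta)\|\zeta^\perp\|^2\le\langle(1-\mathsf M)\zeta,\zeta\rangle\le(1-\theta)/100 .
$$
For every $k$, it follows that $\|\mathsf M^k\zeta-\zeta\|^2\le1/100$ and $\|(a-1)\mathsf M^k\zeta\|\le2\theta^k$. Letting $k\to\infty$ sufficiently slowly, we obtain a doubly stochastic matrix $h=\mathsf M^kf$ with
$$
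\|h\|^2\le n,\qquad \|h-f\|^2\le(1/100+o(1))n,\qquad\|ah-h\|^2=o(n).
$$
By Cauchy–Schwarz, the entrywise square satisfies $\|a(h^2)-h^2\|_1=o(n)$. Averaging over $\tau\in[1/9,4/9]$ gives a level set $B=\{h^2>\tau\}$ with $\sum_a|aB\triangle B|=o(n)$. It differs from the graph of $\sigma$ in at most $9\|h-f\|^2\le n/10$ points.

The rows that do not contain exactly one point of $B$ form a set of size at most $n/10$ and boundary $o(n)$. By expansion there are $o(n)$ of them. The same holds for columns. Every row and column contains at most two points of $B$, since $h>1/3$ on $B$. Changing $o(n)$ points therefore turns $B$ into the graph of the required permutation.

*Step 3: a finite group.* Choose $\epsilon_n\to0$ so that $\Sigma=\{\sigma:\operatorname{def}(\sigma)\le\epsilon_n\}$ contains every $\beta_a$ and all permutations supplied by Step 2. By Step 1, for large $n$ the relation $d\le1/2$ is an equivalence relation, compatible with multiplication, on products of boundedly many elements of $\Sigma$. Equivalent products are at distance $o(1)$.

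By Step 2, a product of two elements of $\Sigma$ is equivalent to an element of $\Sigma$. The classes of $\Sigma$ thus form a finite group. The classes of the $\beta_a$ satisfy the finitely many relators of $\Gamma$, so they generate a finite quotient $Q$. Representatives $\sigma_q\in\Sigma$, $q\in Q$, satisfy uniformly
$$
d(\sigma_q\beta_a,\sigma_{qa})=o(1),\qquad d(\sigma_q,\sigma_{q'})=1-o(1)\quad(q\ne q'). \tag{2}
$$

*Step 4: $|Q|\ge n-o(n)$.* Define $\varphi_x:Q\to[n]$ by $\varphi_x(q)=\sigma_q(x)$, and let $\mu_x$ be the law of $\varphi_x(q)$ for uniform $q$. By (2), Lemma IV.1 applies with the family $(\beta_a)$. The average of the $\mu_x$ is uniform, so some $\mu_x$ is within $o(1)$ of uniform. Its support has at most $|Q|$ points.

*Step 5: $|Q|\le n+o(n)$.* For a map $\varphi:Q\to[n]$, let $\nu^\varphi$ be the law of $(q,q')$, where $q$ is uniform and $q'$ is uniform in the fiber containing $q$.

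Suppose $\varphi$ and $\psi$ disagree on a fraction $\epsilon$ of $Q$. Let $k_y$ and $m_y$ be the sizes of the intersection and union of their fibers over $y$. The common mass of $\nu^\varphi$ and $\nu^\psi$ is at least
$$
\sum_{y:\,m_y>0}\frac{k_y^2}{m_y|Q|}\ge\frac{(1-\epsilon)^2}{1+\epsilon}\ge1-3\epsilon .
$$
Put $\nu_x=\nu^{\varphi_x}$. Apply this bound to $\varphi_{\alpha_ax}$ and $\alpha_a\circ\varphi_x$, noting that the latter has the same fibers as $\varphi_x$. We get $\mathbb E_x\|\nu_{\alpha_ax}-\nu_x\|_1\le6\epsilon_n$. Lemma IV.1 now gives $\mathbb E_{x,y}\|\nu_x-\nu_y\|_1=o(1)$.

By (2), any pair $q\ne q'$ lies in the support of $\nu_y$ for only $o(n)$ values of $y$. Hence $\mathbb E_x\nu_x(q\ne q')=o(1)$. But $\nu_x(q=q')=|\varphi_x(Q)|/|Q|\le n/|Q|$. ∎

## V. A Channel Whose Capacity Depends on the Block Lengths

Fix a finitely presented group $\Gamma$ with property (T) and with $\mathcal O(\Gamma)$ infinite. Until Section V-E, we take $t=2$ and $u=1$.

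### A. The channel

Choose a finite presentation of $\Gamma$ with a symmetric generating set $A$, and let $c$ satisfy (1). Include the relators that pair inverse generators, and write all relators as nonempty positive words. Present $\Gamma\times\Gamma$ on two copies $A_1\sqcup A_2$ of $A$. Its relator set $\mathcal R$ consists of the relators of each copy and the commutators between the copies.

Form a labeled directed graph from the following disjoint pieces.

- For each $r=g_k\cdots g_1\in\mathcal R$, take a path from a node $(r,0)$ to a node $(r,1)$, with successive labels $g_1,\dots,g_k$.
- For each $h\in\{1,2\}$, take nodes $(h,0)$ and $(h,1)$. Each carries one loop labeled $g$ for every $g\in A_h$.

Let $E$ be the arc set. An arc $e$ has tail $e^-$, head $e^+$ and label $g(e)$. A *probe* is a function $p$ from the nodes to $\{0,1\}$. Define
$$
\kappa(p)=\sum_{r\in\mathcal R}|p(r,0)-p(r,1)|+c\sum_{h=1}^2|p(h,0)-p(h,1)| .
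$$
The probe is *open* if the second sum is nonzero.

Let $\Lambda$ consist of the nonempty sets $\lambda$ of arcs having a common label, denoted $g(\lambda)$. For $x\in\mathbb F_2^E$, put $\lambda(x)=\sum_{e\in\lambda}x_e\in\mathbb F_2$. Choose distinct positive integers $w_\lambda$, and let $w=\sum_\lambda w_\lambda$.

An input letter of **user 1** consists of

- selectors $x,x'\in\mathbb F_2^E$;
- words $v_\lambda,v'_\lambda\in\mathbb F_2^{w_\lambda}$ for each $\lambda$;
- a payload $b_1$ of $13w$ bits.

An input letter of **user 2** consists of

- masks $z=(z_{\lambda,0},z_{\lambda,1})_\lambda$ and $z'=(z'_{\lambda,0},z'_{\lambda,1})_\lambda$, with entries in $\mathbb F_2^{w_\lambda}$, so that each of $z,z'$ has $2w$ bits;
- a payload $b_2$ of $16w$ bits.

Fix $0<\delta<1/12$. The states of the channel $W_\delta$ are $s_0,s_1,s_2$ and all probes. The output always contains the state $s$. It contains $b_1$ with probability $\rho(s)/(13w)$, and an erasure symbol otherwise. The remaining output is as follows.

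| State | $\rho(s)$ | Remaining output |
|---|---|---|
| $s_0$ | $13w$ | $z$ and the first $10w$ bits of $b_2$ |
| $s_1$ | $12w(1-\delta)$ | $z'$ and the first $10w$ bits of $b_2$ |
| $s_2$ | $11w$ | $v_\lambda+z_{\lambda,\lambda(x)}$ and $v'_\lambda+z'_{\lambda,\lambda(x')}$ for all $\lambda$ |
| probe $p$ | $\rho(p)$ below | $z'$; each $x_e$ with $p(e^-)=1$; each $x'_e$ with $p(e^+)=1$; and $b_2$ if $p$ is open |

Here
$$
\rho(p)=12w-\frac12\sum_e\big(p(e^-)+p(e^+)\big)-\frac12\kappa(p),
$$
which is positive because $w\ge|E|\ge|\mathcal R|+2$. Set
$$
R_-=12w(1-\delta),\qquad R_+=\frac{12w}{1+\delta}>R_- .
$$

The states have separate roles. States $s_0$ and $s_1$ force each mask sequence to have almost full entropy. State $s_2$ forces the selected masks to cancel, which will make the sequence $x'$ an approximate interleaving of $x$. The probes test relations and expansion for the interleavers.

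Given $\mathbf s$ and a node $\nu$, let $S_\nu$ be the set of times at which the state is a probe with $p(\nu)=1$. Let $I$ be the set of all probe times. For permutations $\pi_g$ of $[n]$, define
$$
\Delta(\mathbf s)=\sum_e|\pi_{g(e)}S_{e^-}\triangle S_{e^+}|-\sum_r|S_{r,0}\triangle S_{r,1}|-c\sum_h|S_{h,0}\triangle S_{h,1}| .
$$
Since $2|S\cup S'|=|S|+|S'|+|S\triangle S'|$, we have
$$
\sum_{i\in I}\rho(s(i))+\sum_e|\pi_{g(e)}S_{e^-}\cup S_{e^+}|=12w|I|+\tfrac12\Delta(\mathbf s). \tag{3}
$$

### B. Codes from finite quotients

We use the following form of the doubly exponential selection argument familiar from arbitrarily varying channels [11].

**Lemma V.1.** *Fix $R,\eta>0$. Consider $2^{O(n)}$ maps on a finite set, each with all fibers of relative size at most $2^{-n(R+\eta)}$. For large $n$, there is a list of $M=\lceil2^{nR}\rceil$ elements such that, under each map, at most $M/n$ entries have the same image as an earlier entry.*

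*Proof.* Draw the entries independently and uniformly. Given the earlier entries, each collides with probability at most $2^{1-\eta n}$. For a fixed map, the probability of at least $k=\lceil M/n\rceil$ collisions is at most $\binom Mk2^{(1-\eta n)k}\le(6n2^{-\eta n})^k$. A union bound over the maps completes the proof. ∎

**Lemma V.2.** *If $0<R<R_+$, then $(R,R)$ is achievable over $W_\delta$ along $\mathcal O(\Gamma)$.*

*Proof.* Index time by a finite quotient $Q$ of order $n$. Let $\pi_a(q)=aq$ for $a\in A_1$, and $\pi_a(q)=qa^{-1}$ for $a\in A_2$. These permutations satisfy every relator in $\mathcal R$. Call the users' words *admissible* if, respectively,
$$
x'_e(\pi_{g(e)}i)=x_e(i),\qquad z'_{\lambda,b}(\pi_{g(\lambda)}i)=z_{\lambda,b}(i)
$$
for all indices. All other components are free.

Say that the receiver *obtains $B$ bits* from a user if it can evaluate a known map of that user's word that sends a uniform admissible word to $B$ uniform bits. Our maps will depend only on the states, the erasure pattern, and revealed symbols of the other user. Thus there are $2^{O(n)}$ possible maps, and the map used is independent of the user's own message.

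Let $N_k$ count the occurrences of $s_k$ in $\mathbf s$. Under $s_0^n$, the receiver obtains at least $12wn$ bits from each user. If $N_1\ge n/(1+\delta)$, it obtains $12wN_1\ge R_+n$ bits from user 2. If more than $3n/4$ states are open probes, it obtains at least $12wn$ bits from user 2.

Suppose that none of these cases holds. We first show that $\Delta(\mathbf s)\ge0$. Along the path of a relator $r$, the triangle inequality gives
$$
\sum_{e\text{ on the path}}|\pi_{g(e)}S_{e^-}\triangle S_{e^+}|\ge|S_{r,0}\triangle S_{r,1}|,
$$
because the permutations compose to the identity. For $h\in\{1,2\}$, the set $D=S_{h,0}\triangle S_{h,1}$ has size at most $3n/4$. By (1), the loops at these two nodes contribute at least $\sum_{g\in A_h}|\pi_gD\triangle D|\ge c|D|$. This proves $\Delta(\mathbf s)\ge0$.

The receiver obtains three kinds of bits from user 1. The first are the unerased payloads. The second are the revealed selector bits, of which $\sum_e|\pi_{g(e)}S_{e^-}\cup S_{e^+}|$ are distinct.

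For the third kind, fix $\lambda$ and a time $i$ with $s(i)=s_2$, and put $j=\pi_{g(\lambda)}i$. If $s(j)=s_2$, adding two outputs cancels the masks and gives $v_\lambda(i)+v'_\lambda(j)$. If $s(j)$ is $s_1$ or a probe, both $z_{\lambda,0}(i)$ and $z_{\lambda,1}(i)$ are revealed. Then $v_\lambda(i)+z_{\lambda,\lambda(x(i))}(i)$ is a known function of user 1's word. For each $\lambda$, these cases cover at least $N_2-N_0$ times $i$.

Each expression of the third kind contains its own free word $v_\lambda(i)$. All the collected bits are therefore jointly uniform. By (3), their expected number is at least
$$
13wN_0+12w(1-\delta)N_1+11wN_2+w(N_2-N_0)+12w|I|=12w(n-\delta N_1)\ge R_+n .
$$
Only the erasures make this number random, and its variance is $O(n)$.

Choose $\eta$ with $0<\eta<R_+-R$. For each user, apply Lemma V.1 to the admissible words and all the above maps with at least $n(R+\eta)$ output bits. The receiver decodes the user or users designated above to the first consistent list entry, and discards any other user. By Chebyshev's inequality the error is $O(1/n)$, uniformly in $\mathbf s$. ∎

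### C. Every good code contains permutations

Let $X,X'$ be random selector sequences, and let $Z,Z'$ be random mask sequences, with $(X,X')$ independent of $(Z,Z')$. Index the entries of a mask sequence by $[n]\times\Lambda\times\mathbb F_2$. Give $(i,\lambda,b)$ weight $w_\lambda$, and write $w(C)$ for the weight of a set $C$ of indices. A selector sequence $x$ selects
$$
T(x)=\{(i,\lambda,\lambda(x(i))):i\in[n],\ \lambda\in\Lambda\},
$$
which has weight $wn$.

**Lemma V.3.** *Suppose that*
$$
H(Z),\,H(Z')\ge2wn-o(n), \tag{4}
$$
$$
H\big(Z_{T(X)},Z'_{T(X')}\mid X,X'\big)\le wn+o(n), \tag{5}
$$
$$
H(X,X')\ge|E|n-o(n). \tag{6}
$$
*Then there are permutations $\pi_g$ of $[n]$ with*
$$
\sum_{e,i}H\big(X'_e(\pi_{g(e)}i)\mid X_e(i)\big)=o(n). \tag{7}
$$

*Proof. Step 1: intersections are preserved.* By (4), there is $\eta=o(n)$ such that $H(Z_C),H(Z'_C)\ge w(C)-\eta$ for every $C$. Hence
$$
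D(C,C'):=H(Z_C,Z'_{C'})-\frac{w(C)+w(C')}2+\eta\ \ge\ \frac{|w(C)-w(C')|}2 .
$$
The function $D$ is submodular and nonnegative, so it is subadditive under intersections. By (5), $\mathbb E D(T(X),T(X'))=o(n)$. Consequently, for any coupling of $k\le4$ copies $(X_l,X'_l)$ of $(X,X')$,
$$
\mathbb E\Big|w\Big(\bigcap_lT(X_l)\Big)-w\Big(\bigcap_lT(X'_l)\Big)\Big|=o(n),
$$
uniformly over couplings.

Put $\chi_{i,\lambda}(x)=(-1)^{\lambda(x(i))}$ and $F=\sum_{i,\lambda}w_\lambda\chi_{i,\lambda}$. Expanding the indicator that two or four signs agree gives
$$
2w\big(T(x_1)\cap T(x_2)\big)=wn+F(x_1+x_2),
$$
$$
8w\Big(\bigcap_{l=1}^4T(x_l)\Big)=wn+\sum_{l<m}F(x_l+x_m)+F\Big(\sum_{l=1}^4x_l\Big).
$$
Thus, uniformly over couplings,
$$
\mathbb EF(X_1+\dots+X_k)=\mathbb EF(X'_1+\dots+X'_k)+o(n),\qquad k\in\{2,4\}. \tag{8}
$$

*Step 2: $X$ is nearly uniform.* Take $X_1=X_2=X$, with $X'_1,X'_2$ conditionally independent given $X$. Since $\Lambda$ contains all singletons, $wn-F(x)$ is at least twice the Hamming weight of $x$. By (8), $X'_1+X'_2$ has expected weight $o(n)$. Hence
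$$
H(X'\mid X)=H(X'_1\mid X,X'_2)\le H(X'_1+X'_2)=o(n).
$$
Now (6) gives $H(X)\ge|E|n-o(n)$. By Marton's inequality, we may couple $(X,X')$ with a uniform $U\in(\mathbb F_2^E)^n$ so that $X+U$ has expected weight $o(n)$.

*Step 3: each selector is nearly a character.* We use the Fourier analysis of linearity testing [12]. Define
$$
f_{j,\lambda}(x)=\mathbb E[\chi_{j,\lambda}(X')\mid U=x]\in[-1,1],
$$
and let $\xi_{j,\lambda}$ be a character maximizing $|\hat f_{j,\lambda}(\xi)|$.

Take $U_1,U_2,U_3$ independent and uniform, and let $U_4$ be their sum. Given these, draw the pairs $(X_l,X'_l)$ independently from the conditional law given $U=U_l$. Changing one bit changes $F$ by at most $2w$, so (8) yields
$$
wn=\sum_{j,\lambda}w_\lambda\sum_\xi\hat f_{j,\lambda}(\xi)^4+o(n).
$$
By Parseval's identity, the inner sum is at most $\hat f_{j,\lambda}(\xi_{j,\lambda})^2\le1$. Therefore
$$
\sum_{j,\lambda}\big(1-\hat f_{j,\lambda}(\xi_{j,\lambda})^2\big)=o(n). \tag{9}
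$$
Next use two copies with $U_2=U_1+y$, for fixed $y$. Since $\mathbb Ef(U)f(U+y)=\sum_\xi\hat f(\xi)^2\xi(y)$, equations (8) and (9) give
$$
F(y)=\sum_{j,\lambda}w_\lambda\xi_{j,\lambda}(y)+o(n)\qquad\text{uniformly in }y. \tag{10}
$$

*Step 4: the characters are permuted.* Let $\deg\xi$ be the number of times on which $\xi$ depends. Choose the letters of $y$ independently, each zero with probability $\tau$ and uniform otherwise. Averaging (10) gives $\sum_{j,\lambda}w_\lambda\tau^{\deg\xi_{j,\lambda}}=\tau wn+o(n)$. Using $\tau=1/2$ and $\tau=1/4$, we find
$$
\sum_{j,\lambda}w_\lambda\big(2^{-\deg\xi_{j,\lambda}}-1/2\big)^2=o(n).
$$
So all but $o(n)$ of the characters have degree one. Delete the others from (10).

The difference of the two sides now has the form $\sum_iG_i(y(i))$, where each $G_i$ is integer-valued with mean zero. A nonzero $G_i$ has maximum at least one. Maximizing over $y$ shows that $G_i=0$ for all but $o(n)$ times $i$.

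For every such $i$ and every $\lambda$, linear independence of characters gives
$$
w_\lambda=\sum_{(j,\mu):\ \xi_{j,\mu}=\chi_{i,\lambda}}w_\mu .
$$
There are $n|\Lambda|-o(n)$ of these nonempty sums, and only $n|\Lambda|$ pairs $(j,\mu)$. All but $o(n)$ of the sums therefore have one term. That term has $\mu=\lambda$, since the weights are distinct. Extending the resulting partial injections, we obtain permutations $\pi_\lambda$ with
$$
\xi_{\pi_\lambda i,\lambda}=\chi_{i,\lambda}\qquad\text{for all but }o(n)\text{ times }i.
$$

*Step 5: equal labels give equal permutations.* Let $e\ne e'$ have the same label, and consider $\lambda=\{e\},\{e'\},\{e,e'\}$. The three signs $\chi_{j,\lambda}(X')$ have product one. By (9), for all but $o(n)$ times $j$, each agrees up to a fixed sign with $\chi_{\pi_\lambda^{-1}j,\lambda}(U)$ with probability greater than $5/6$.

The product of these three characters of $U$ then takes one value with probability greater than $1/2$, so it is the trivial character. This forces $\pi_{\{e\}}^{-1}j=\pi_{\{e'\}}^{-1}j$.

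Set $\pi_g=\pi_{\{e\}}$ for any one arc $e$ labeled $g$. By (9) and Step 2, the bits $X'_e(\pi_{g(e)}i)+X_e(i)$ differ from fixed constants with probabilities summing to $o(n)$. Concavity of binary entropy gives (7). ∎

### D. Two users

We prove the converse under a weaker decoding requirement, which will also cover additional users. A *weak code* has two encoders and a possibly randomized decoder. Its error is the maximum of

- the probability that message 2 is not recovered under $s_0^n$;
- the probability that neither message is recovered, maximized over state sequences avoiding $s_0$.

Every partially correcting code is a weak code with no larger error.

**Lemma V.4.** *For every $\varepsilon>0$, the following holds for all sufficiently small $\delta$. Suppose $R>R_-$ and $W_\delta$ has weak codes along $\mathcal N$ with $M_1,M_2\ge2^{nR}$ and vanishing error. Then, for all but finitely many $n\in\mathcal N$, some $q\in\mathcal O(\Gamma)$ satisfies $|q/n-1|<\varepsilon$.*

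*Proof.* Suppose the statement fails for a sequence $\delta\to0$. For each such $\delta$, choose one code whose length violates the conclusion. Take the lengths so large that $n\to\infty$, the errors tend to zero, and $\sqrt n\,(R-R_-)\to\infty$. All asymptotics refer to this sequence. The alphabets do not depend on $\delta$.

Let $J_1,J_2$ be the messages, and let $X,X',Z,Z'$ be the transmitted selector and mask sequences. We use two standard bounds. First, condition on the other message, the erasure pattern and the decoder's randomness. If the output then has at most $2^B$ possible values, $J_k$ is recovered with probability at most $2^{B-nR}$. Second, if $J_k$ is recovered with probability $1-o(1)$, Fano's inequality gives $I(J_k;Y^n)\ge12wn-o(n)$.

*The sequence $s_0^n$.* Message 2 is recovered, and $I(J_2;Y^n)\le H(Z)+10wn$. This gives the first half of (4).

*The sequence $s_1^n$.* The number of unerased bits from user 1 has mean $R_-n$ and variance $O(n)$. By Chebyshev's inequality and the first bound, message 1 is recovered with probability $o(1)$. So message 2 is recovered with probability $1-o(1)$, giving the second half of (4).

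*The sequence $s_2^n$.* User 2 affects only $2wn$ output bits, so message 1 must be recovered. The payload contributes at most $11wn$ to the mutual information. The masked words have $2wn$ bits, and their entropy given $J_1$ is the left side of (5). Thus
$$
12wn-o(n)\le11wn+2wn-H\big(Z_{T(X)},Z'_{T(X')}\mid X,X'\big),
$$
which is (5).

*Sequences of probes, at most $n/2$ of them open.* User 2 affects at most $2wn+8wn$ output bits, whereas $R>11w$. Again message 1 must be recovered. If $V_{\mathbf s}$ denotes the revealed selector bits, then, uniformly over these sequences,
$$
12wn-o(n)\le\sum_i\rho(s(i))+H(V_{\mathbf s}). \tag{11}
$$
Using the probe $p\equiv1$ at every time gives (6).

Lemma V.3 now supplies permutations $\pi_g$. By (7),
$$
H(V_{\mathbf s})\le\sum_e|\pi_{g(e)}S_{e^-}\cup S_{e^+}|+o(n).
$$
Combining this with (3) and (11), we obtain $\Delta(\mathbf s)\ge-o(n)$ for all the probe sequences under consideration.

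Fix $r=g_k\cdots g_1\in\mathcal R$ and $S\subseteq[n]$. Assign the sets $S,\ \pi_{g_1}S,\ \pi_{g_2}\pi_{g_1}S,\dots$ to the successive nodes of its path, and the empty set to every other node. No probe is open. Writing $\pi_r=\pi_{g_k}\cdots\pi_{g_1}$, we get $|\pi_rS\triangle S|=o(n)$. Averaging over uniformly random $S$ shows that $\pi_r$ moves $o(n)$ points.

Next assign a set $S$ with $|S|\le n/2$ to $(h,0)$, and the empty set to every other node. This gives
$$
\sum_{g\in A_h}|\pi_gS\triangle S|\ge c|S|-o(n).
$$
The two families of permutations therefore satisfy Lemma IV.2. So $\Gamma$ has finite quotients of order $(1+o(1))n$, contradicting the choice of lengths. ∎

*Proof of Theorem III.2 for $t=2$.* Take $\Gamma=\Gamma_0$, and choose $\delta$ from Lemma V.4 with $\varepsilon=1/15$. Lemmas II.3 and V.2 give statement 1.

By Lemma II.3, every $q\in\mathcal O(\Gamma_0)$ satisfies $q\le4\cdot2^m$ or $q>\frac{16}3\cdot2^m$. Hence $|q/n-1|\ge1/15$ when $n=5\cdot2^m$, and Lemma V.4 gives statement 2.

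For $R_-<R<R_+$, the pair $(R,R)$ lies in $\overline{\mathscr C}_\gamma$. No pair with both rates above $R_-$ is achievable along $\mathbb N$, so $(R,R)\notin\underline{\mathscr C}_\gamma$. ∎

### E. Three or more users

*Proof of Theorem III.2 in general.* Add $t-2$ users to the channel just chosen, each with a separate link of $12w$ bits. For $u-1$ of them, the link is noiseless in every state. For the other $t-u-1$, it is noiseless in state $s_0$ and erased in all other states.

The first group is always decoded, and the second is decoded under $s_0^n$. Statement 1 follows from the two-user case.

Under a sequence avoiding $s_0$, each message in the second group is recovered with probability at most $2^{-nR}$. Correcting $u$ users therefore requires recovering message 1 or message 2, except with vanishing probability. The new outputs are independent of the original messages and erasures, so they can be treated as decoder randomness. We obtain weak codes for $W_\delta$ with vanishing error. Statement 2 and the separation of the regions follow as before. ∎

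The gap between $R_-$ and $R_+$ may be very small. With two rates held fixed, however, the effect on a third can be arbitrarily large.

**Corollary V.5.** *For every integer $L\ge2$, there are a finite three-user AV-MAC and $R>0$ with the following property for $u=1$. The supremum of $R_3$ such that $(R,R,R_3)$ is achievable equals $L$ along $\mathcal N_+$, and equals $1$ along $\mathcal N_-$.*

*Proof.* Use the two-user channel above and fix $R\in(R_-,R_+)$. Give user 3 a separate $L$-bit link. It delivers all its bits in state $s_0$, and only the first bit in other states. Decoding under $s_0^n$ requires $R_3\le L$. Along $\mathcal N_+$, every $R_3<L$ is achievable by using Lemma V.2 and discarding user 3 whenever the adversary acts.

Every $R_3<1$ is achievable along all lengths. User 3 sends on its first bit and is always decoded. Users 1 and 2 then need to be decoded only under $s_0^n$, where each has at least $12w>R$ noiseless bits per use.

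If $R_3>1$, message 3 is recovered with vanishing probability under sequences avoiding $s_0$. Codes along $\mathcal N_-$ would then give weak codes contradicting Lemma V.4. ∎

## VI. Conclusion

We showed that the capacity region for partial correction depends, in general, on which block lengths are allowed. A definition of this region must therefore specify whether codes are required at all large lengths or only at infinitely many. For total correction the two choices agree. For each $1\le u<t$ they can differ, by a factor of at most $t-u+1$.

Our channel has large alphabets, and the proof gives no numerical value for $\delta$. We do not know whether the factor $t-u+1$ is optimal, or whether the two regions differ for the adder channels studied in [2].
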